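# The Cost Exponent of Weak Classical Correlations Generated from Mixed Quantum Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two separated parties hold copies of a fixed finite-dimensional bipartite state $\rho$, each accompanied by one shared random bit. They want to produce many independent samples of a classical correlation $P$, with no communication and vanishing total variation error. We ask how many copies they spend per sample when $P$ is at a small distance $\delta$ from a product distribution, the alphabets and marginals being fixed. For classical seeds the cost is $\Theta(\delta)$. We prove that for every $\rho$ it is $\delta^{\gamma(\rho)+o(1)}$, and we give a formula for $\gamma(\rho)\in[1,2]$ that involves only one copy of $\rho$. The exponent exceeds $1$ exactly when $\rho$ violates the Hillery–Zubairy inequality $|\langle a\otimes b\rangle|^2\le\langle a^\dagger a\rangle\langle b^\dagger b\rangle$ for some local operators. Two-qubit states realize every exponent in $[1,2]$. For this task, a full-rank noisy state can be polynomially better than a perfect EPR pair, and two seeds used together can have a larger exponent than either one.

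## 1 Introduction

In correlation generation, Alice and Bob measure their halves of a seed state $\rho$, without communicating, so that their outcomes follow a target distribution $P$. Chen, Lin, Lin, Wei and Yao [CLL+23] studied the version in which the seed is given and cannot be chosen to suit the target. They characterized what a pure seed can generate. For a mixed seed they obtained necessary conditions by passing to a purification, which can hide much of the effect of noise.

We ask how much a given mixed seed is worth: **how many weakly correlated samples can be drawn from each copy of it?**

Call $c>0$ *achievable* for $P$ if local measurements on $\lceil cn\rceil$ copies of $\rho$ and $\lceil cn\rceil$ shared uniform bits can generate $P^{\otimes n}$ with total variation error tending to $0$ as $n\to\infty$. Private randomness is free. The *cost* $\mathsf C_\rho(P)$ is the infimum of the achievable $c$. The shared bits make every target reachable from every seed, and they are charged for. We measure the strength of a correlation with marginals $p,q$ by
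$$\delta(P)=\max_{x,y}|P(x,y)-p(x)q(y)|.$$

The answer is expressed through weighted norms. For an operator $a$ of Alice and $s\in[0,1]$, put
$$\|a\|_s^2=\operatorname{tr}\big(\rho_A^{1-s}a^\dagger\rho_A^{s}a\big),$$
and define $\|b\|_t$ for Bob in the same way. Writing $\langle\cdot\rangle$ for expectation in the shared state, let
$$\mathcal R(\rho)=\big\{(s,t)\in[0,1]^2:\ |\langle a\otimes b\rangle|\le\|a\|_s\|b\|_t\ \text{ for all }a,b\big\},$$
$$\theta(\rho)=\min_{(s,t)\in\mathcal R(\rho)}(s+t),\qquad \gamma(\rho)=\frac{2}{2-\theta(\rho)}.$$
The operators $a,b$ need not be Hermitian.

**Theorem 1.1.** *Fix a finite-dimensional bipartite state $\rho$, and distributions $p,q$ with full support on finite sets. For correlations $P$ with marginals $p,q$, as $\delta=\delta(P)\to0^+$,*
$$\mathsf C_\rho(P)=\delta^{\gamma(\rho)+o(1)}.$$
*The lower bound holds in the form $\Omega(\delta^{\gamma(\rho)})$. If $\gamma(\rho)=1$, then $\mathsf C_\rho(P)=\Theta(\delta)$.*

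Here $n\to\infty$ first and $\delta\to0$ afterwards. We do not determine the cost of exact generation, or the cost at a fixed positive error.

### Contributions

- We prove a necessary condition for generating correlated bit strings from an arbitrary finite-dimensional seed (Theorem 3.1). It holds at every length and is sensitive to the noise in the seed.

- We construct a protocol that matches its exponent for every seed (Theorem 4.4). Together these give Theorem 1.1.

- We obtain an operational meaning for an entanglement criterion from quantum optics. By definition, $\gamma(\rho)=1$ if and only if
$$|\langle a\otimes b\rangle|^2\le\langle a^\dagger a\rangle\langle b^\dagger b\rangle\quad\text{for all }a,b.\tag{1.1}$$
In the setting of Theorem 1.1, a seed obeying (1.1) saves at most a constant factor over shared bits. Every other seed saves a positive power of $1/\delta$.

- We compute the exponent for pure states, undistillable states, and a family of noisy two-qubit states (Section 5).

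### Related work

With shared bits alone, the cost is Wyner's common information [Wyn75]. George, Hsieh and Chitambar [GHC23] studied one-shot and quantum versions of that problem. When the quantum seed may be tailored to the target, its minimum size for exact generation is given by the PSD-rank [JSWZ13]. Tailored seeds can also give exponential savings in approximate sampling [AST+03]. The effect of noise on such advantages was studied in [SWSW24].

If $o(n)$ communication is permitted, the cost in EPR pairs is the regularized entanglement of purification [THLD02]. For two uniform bits with correlation $\delta$ this is $O(\delta^2\log(1/\delta))$, because the purification $\sum\sqrt{P(x,y)}|xx\rangle|yy\rangle$ has squared Schmidt coefficients $(1\pm\sqrt{1-\delta^2})/2$. That protocol uses entanglement dilution, which requires communication [HW03]. In the other direction, mutual information and the Holevo-type condition of [CLL+23] give lower bounds of order $\delta^2$. We know of no earlier result that identifies an exponent strictly between $1$ and $2$.

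Quantum maximal correlation [Bei13] and the hypercontractivity ribbon [DB14] restrict which targets are reachable, independently of the number of copies. George and Tomamichel [GT25] built a one-parameter family of tensorizing maximal correlations from the norms $\|\cdot\|_s$. Their work is the closest precedent for $\mathcal R(\rho)$, and Lemma 2.1 uses the operator-norm argument of [Bei13, GT25]. Here the two parameters vary independently, and the resulting region determines a rate.

Inequality (1.1) was introduced by Hillery and Zubairy [HZ06] as a test of separability. See [HDN09] for general operators and [SV05] for the connection with partial transposition. Advantages of partial over maximal entanglement are familiar in Bell scenarios [MS07], where the parties receive inputs.

### Preliminaries

All spaces are finite-dimensional, and entropies are in nats. We restrict each local space to the support of its marginal, so that the marginals are invertible. A *contraction* is an operator of operator norm at most $1$. In an eigenbasis of $\rho_A$, with eigenvalues $\lambda_j$,
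$$\|a\|_s^2=\sum_{j,k}|a_{jk}|^2\lambda_j^s\lambda_k^{1-s}.$$
Thus $\|a\|_0^2=\langle a^\dagger a\rangle$, $\|a\|_1^2=\langle aa^\dagger\rangle$ and $\|a^\dagger\|_s=\|a\|_{1-s}$. The Hölder and Cauchy–Schwarz inequalities give
$$\|a\|_s\le\|a\|_0^{1-s}\|a\|_1^s,\qquad |\langle a\otimes b\rangle|\le\min\{\|a\|_0\|b\|_1,\ \|a\|_1\|b\|_0\}.\tag{1.2}$$
Hence the closed set $\mathcal R(\rho)$ contains $(0,1)$ and $(1,0)$, and $0\le\theta(\rho)\le1$.

Let $P_\delta(x,y)=(1+\delta xy)/4$ for $x,y\in\{\pm1\}$. We use three standard results.

**Wyner's theorem** ([Wyn75]; see [Cuf13] for total variation). If $(X,Y)\sim P$ and $X,Y$ are independent given $W$, then shared bits at any rate above $I(XY:W)/\ln2$ generate $P^{\otimes n}$ with vanishing error.

**Matrix Chernoff bound** ([Tro12, Theorem 1.1]). Let $H_i$ be independent $d\times d$ random matrices with $0\le H_i\le I$ and $\sum_i\mathbb EH_i\le I$. For $u\ge1$, the largest eigenvalue of $\sum_iH_i$ exceeds $u$ with probability at most $d(e/u)^u$.

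**Local limit theorem** (a consequence of [Dur19, Section 3.5]). Suppose two distributions both have support $\{0,\dots,N\}$, and have equal means and equal variances. Then the total variation distance between their $M$-fold convolutions tends to $0$ as $M\to\infty$.

## 2 Two reductions

### 2.1 From many copies of the seed to one

**Lemma 2.1.** *For all seeds $\rho,\sigma$, we have $\mathcal R(\rho\otimes\sigma)=\mathcal R(\rho)\cap\mathcal R(\sigma)$. In particular, taking tensor powers and adding shared uniform bits do not change $\theta$.*

*Proof.* The matrix units $e_{jk}=|j\rangle\langle k|$ in the eigenbasis of a marginal are orthogonal for each of the norms $\|\cdot\|_s$. So $(s,t)\in\mathcal R(\rho)$ exactly when the matrix
$$T_{s,t}(\rho)=\left[\frac{\langle e_{jk}\otimes e_{lm}\rangle}{\|e_{jk}\|_s\|e_{lm}\|_t}\right]_{jk,\,lm}\tag{2.1}$$
has operator norm at most $1$. Taking $a=b=I$ shows that this norm is always at least $1$. The first claim now follows from $T_{s,t}(\rho\otimes\sigma)=T_{s,t}(\rho)\otimes T_{s,t}(\sigma)$.

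For a shared uniform bit, the norms do not depend on $s,t$. Its region is therefore $[0,1]^2$ by (1.2). ∎

### 2.2 From general targets to binary targets

**Lemma 2.2.** *Let $P$ have marginals $p,q$ of full support. Let $J$ be the size of Alice's alphabet, $L=J/\min_{x,y}p(x)q(y)$, and $\delta=\delta(P)$. If $0<2L\delta\le1$, then*
$$\mathsf C_\rho(P_\delta)\le\mathsf C_\rho(P)\le J\,\mathsf C_\rho(P_{2L\delta}).$$

*Proof.* Let $(x_0,y_0)$ attain $\delta(P)$. Given a sample $(x,y)$ of $P$, Alice outputs a random sign with mean $\mathbf 1[x=x_0]-p(x_0)$, and Bob outputs one with mean $\mathbf 1[y=y_0]-q(y_0)$. After a possible flip by Alice, the signs have distribution $P_\delta$.

For the other inequality, let $j$ range over Alice's alphabet and put
$$f_j(x)=\mathbf 1[x=j]-p(j),\qquad g_j(y)=\frac{P(j,y)}{p(j)q(y)}-1.$$
These functions have mean zero. Moreover $\sum_j|f_j(x)|\le2$, $\sum_j|g_j(y)|\le L\delta$ and $\sum_jf_j(x)g_j(y)=g_x(y)$. Given $J$ independent samples $(u_j,v_j)$ of $P_{2L\delta}$, Alice and Bob output $x$ and $y$ with probabilities
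$$p(x)\Big(1+\frac12\sum_ju_jf_j(x)\Big),\qquad q(y)\Big(1+\frac1{L\delta}\sum_jv_jg_j(y)\Big).$$
The joint distribution is $p(x)q(y)(1+g_x(y))=P(x,y)$. ∎

It therefore suffices to prove the bounds of Theorem 1.1 for $\mathsf C_\rho(P_\delta)$.

## 3 A necessary condition for mixed seeds

If the output bits are nearly independent and the seed is small, a typical bit carries little information about the seed. We show that its observable then has the form $a+a^\dagger$ with $\|a\|_0$ small, although $\|a\|_1$ need not be small.

**Theorem 3.1.** *Suppose local measurements on a seed $\sigma$ produce $X,Y\in\{\pm1\}^n$. Put $\Delta=2n\ln2-H(X)-H(Y)$. Then*
$$\frac1n\sum_{i=1}^n|\mathbb E X_iY_i|\le4\left(\frac{S(\sigma_A)+S(\sigma_B)+\Delta}{n}\right)^{1-\theta(\sigma)/2}.$$

*Proof.* Write $\sigma_A=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with decreasing eigenvalues, and purify it as $\sum_j\sqrt{\lambda_j}|j\rangle_A|j\rangle_R$. Apply Alice's POVM $\{M_x\}$ to $A$, and set $d_i=\ln2-H(X_i|R)\in[0,\ln2]$. As in the bound for random access codes [Nay99], strong subadditivity and the Holevo bound give
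$$\sum_id_i\le n\ln2-H(X|R)\le n\ln2-H(X)+S(\sigma_A).\tag{3.1}$$

Fix $i$, and let $A=\sum_xx_iM_x$, a Hermitian contraction. The unnormalized states of $R$ given $X_i=\pm1$ are $(\sigma_A\pm Z)/2$, where $Z=\sqrt{\sigma_A}A^T\sqrt{\sigma_A}$.

We measure $R$ in an eigenbasis of the symmetric logarithmic derivative [BC94], the Hermitian matrix with entries $F_{jk}=2Z_{jk}/(\lambda_j+\lambda_k)$. Since $Z=(F\sigma_A+\sigma_AF)/2$, the mean of $X_i$ given an outcome is the corresponding eigenvalue of $F$. A random sign with mean $u$ has entropy at most $\ln2-u^2/2$. Data processing therefore yields
$$d_i\ge\frac12\operatorname{tr}(\sigma_AF^2)=\sum_{j,k}|A_{jk}|^2\frac{\lambda_j\lambda_k}{\lambda_j+\lambda_k}\ge\frac12\sum_{j,k}|A_{jk}|^2\min(\lambda_j,\lambda_k).\tag{3.2}$$

Write $A=a+a^\dagger$, where $a$ is the upper triangular part of $A$ with its diagonal halved. Then (3.2) gives $\|a\|_0^2\le d_i$. Also $\|a\|_1^2\le\langle A^2\rangle\le1$. The same argument applied to $\sigma_B$ gives numbers $d_i'$ satisfying the analogue of (3.1). It also gives a decomposition $B=b+b^\dagger$ of the observable for $Y_i$, with $\|b\|_0^2\le d_i'$ and $\|b\|_1\le1$.

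Let $r_i=\max(d_i,d_i')<1$, and choose $(s,t)\in\mathcal R(\sigma)$ with $s+t=\theta=\theta(\sigma)$. By (1.2),
$$|\langle a\otimes b\rangle|\le\|a\|_s\|b\|_t\le r_i^{1-\theta/2},\qquad|\langle a\otimes b^\dagger\rangle|\le\|a\|_0\|b\|_0\le r_i.$$
Hence $|\mathbb EX_iY_i|=|\langle A\otimes B\rangle|\le4r_i^{1-\theta/2}$. Average over $i$, and use concavity together with (3.1) for both parties. ∎

**Corollary 3.2.** *For every seed $\rho$ and every $\delta\in(0,1]$,*
$$\mathsf C_\rho(P_\delta)\ge\frac{(\delta/4)^{\gamma(\rho)}}{S(\rho_A)+S(\rho_B)+2\ln2}.$$

*Proof.* Let $c$ be achievable. Apply Theorem 3.1 to $\lceil cn\rceil$ copies of $\rho$ and as many shared bits, using Lemma 2.1. As the error tends to zero, the left side tends to $\delta$, and $\Delta/n\to0$ by continuity of entropy. Finally, $1-\theta/2=1/\gamma$. ∎

## 4 A protocol that attains the exponent

In Sections 4.1 and 4.2 we assume $\theta=\theta(\rho)>0$. We first find operators that nearly saturate the estimates of Section 3. We then combine exponentially many of them into one measurement on polynomially many copies of $\rho$.

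### 4.1 Finding the operators

**Lemma 4.1.** *Let $0<\tau<\theta$. For arbitrarily small $r>0$, there are local operators $a,b$ on some tensor power of $\rho$ such that*
$$\langle a\rangle=\langle b\rangle=0,\quad\|a\|_0^2=\|b\|_0^2=r,\quad\|a\|_1,\|b\|_1\le1,\quad\langle a\otimes b\rangle=r^{1-\tau/2}.$$

*Proof.* Say that an operator $a$ on a tensor power has *frequency* $\alpha$ if $a_{jk}\ne0$ implies $\lambda_j/\lambda_k=e^\alpha$. Here the $\lambda_j$ are the marginal eigenvalues of that tensor power. Such an operator satisfies $\|a\|_s=e^{s\alpha/2}\|a\|_0$.

If $a,b$ have frequencies $\alpha,\beta$ and $\langle a\otimes b\rangle\neq0$, then
$$f(s,t)=\ln\frac{|\langle a\otimes b\rangle|}{\|a\|_s\|b\|_t}=f(0,0)-\frac{s\alpha+t\beta}2$$
is affine. Let $\mathcal F$ be the set of all such functions, over all tensor powers. Taking tensor products shows that $\mathcal F$ is closed under addition.

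Let $(s,t)$ lie in the triangle $\mathcal T=\{s,t\ge0,\ s+t\le\tau\}$. Since $(s,t)\notin\mathcal R(\rho)$, some $a,b$ on one copy have ratio $|\langle a\otimes b\rangle|/(\|a\|_s\|b\|_t)>1$. The ratio for $a^{\otimes\ell},b^{\otimes\ell}$ grows exponentially in $\ell$. Each of these two operators is a sum of polynomially many components of fixed frequency, and no component has a larger norm than the whole. For large $\ell$, some pair of components therefore has ratio above $1$. So at each point of $\mathcal T$, some member of $\mathcal F$ is positive.

By compactness, finitely many members of $\mathcal F$ have a positive maximum throughout $\mathcal T$. By the minimax theorem, a convex combination of them is positive throughout $\mathcal T$. We may take its weights rational. Clearing denominators gives a single $f\in\mathcal F$ that is positive on $\mathcal T$.

Let $a,b,\alpha,\beta$ correspond to this $f$, and put $f_0=f(0,0)>0$. Positivity at the other two vertices gives $\alpha,\beta<2f_0/\tau$. By (1.2), $f(1,0)\le0$ and $f(0,1)\le0$, so $\alpha,\beta>0$. Thus $a,b$ have zero diagonals and zero means.

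Set $r=e^{-2f_0/\tau}$. Rescale $a,b$ so that $\|a\|_0^2=\|b\|_0^2=r$ and $\langle a\otimes b\rangle>0$. Then
$$\|a\|_1^2=re^\alpha<1,\qquad\|b\|_1^2=re^\beta<1,\qquad\langle a\otimes b\rangle=re^{f_0}=r^{1-\tau/2}.$$
Tensor powers of this pair make $r$ arbitrarily small. ∎

To build a POVM we need operator inequalities in place of these bounds on expectations.

**Lemma 4.2.** *Let $0<\eta<\theta$. There are $r\in(0,1)$ and a finitely supported random pair $(a,b)$ of local contractions on a fixed tensor power of $\rho$ such that*
$$\mathbb E\,a^\dagger a\le rI,\qquad\mathbb E\,b^\dagger b\le rI,\qquad\mathbb E\langle a\otimes b\rangle\ge r^{1-\eta/2}.$$

*Proof.* Choose $\tau\in(\eta,\theta)$, then $\varepsilon>0$ with $\tau-4\varepsilon>\eta$, and then an integer $\nu$ with $\varepsilon(\nu-2)\ge2$. Take $a,b,r$ from Lemma 4.1, with $r$ sufficiently small in terms of these choices.

*Bounding the operators.* On $K$ independent blocks put $\tilde a=K^{-1/2}\sum_ja_j$ and $\tilde b=K^{-1/2}\sum_jb_j$. Because the means vanish, this pair still satisfies the conclusions of Lemma 4.1.

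Expand $\langle(\tilde a^\dagger\tilde a)^\nu\rangle$ as in the algebraic central limit theorem [GvW78]. Terms in which some block occurs exactly once vanish. Terms involving fewer than $\nu$ blocks contribute $O(1/K)$. The remaining terms come from pairings. They contribute at most $(2\nu-1)!!$ in modulus, because every second moment of $a,a^\dagger$ has modulus at most $1$. We can therefore fix $K$ so that
$$\langle(\tilde a^\dagger\tilde a)^\nu\rangle,\ \langle(\tilde b^\dagger\tilde b)^\nu\rangle\le(2\nu)!.$$

Let $\Lambda=r^{-\varepsilon}$ and $u=\tilde a\,\mathbf 1[\tilde a^\dagger\tilde a\le\Lambda^2]$, and define $v$ from $\tilde b$ in the same way. Then $u/\Lambda$ is a contraction, $\|u\|_0^2\le r$, and
$$\|\tilde a-u\|_0^2\le(2\nu)!\,\Lambda^{-2(\nu-1)}.$$
The same holds for $v$. By (1.2),
$$|\langle\tilde a\otimes\tilde b\rangle-\langle u\otimes v\rangle|\le\|\tilde a-u\|_0\|\tilde b\|_1+\|u\|_1\|\tilde b-v\|_0\le2\sqrt{(2\nu)!}\,r^2.$$
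For small $r$, the contractions $\hat u=u/\Lambda$ and $\hat v=v/\Lambda$ thus satisfy
$$\|\hat u\|_0^2,\|\hat v\|_0^2\le r,\qquad|\langle\hat u\otimes\hat v\rangle|\ge\tfrac12r^{1-\tau/2+2\varepsilon}.$$

*Bounding the averages.* Take $L$ independent copies of this construction. Let $\Pi_A$ be the spectral projector of $L^{-1}\sum_j\hat u_j^\dagger\hat u_j$ for the interval $[0,2r]$, and define $\Pi_B$ likewise. By the law of large numbers, $\langle I-\Pi_A\otimes\Pi_B\rangle\to0$ as $L\to\infty$.

Consider the pair $(\hat u_j\Pi_A,\hat v_j\Pi_B)$ with $j$ uniformly random. It satisfies both operator inequalities with $2r$ in place of $r$. Inserting the projectors changes the correlation by at most $\langle I-\Pi_A\otimes\Pi_B\rangle^{1/2}$. For large $L$, the mean correlation therefore has modulus at least
$$\tfrac14r^{1-\tau/2+2\varepsilon}\ge(2r)^{1-\eta/2},$$
where the inequality holds because $r$ is small. Multiply Alice's operators by a common phase to make the mean positive, and rename $2r$ as $r$. ∎

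### 4.2 A measurement with many output bits

**Lemma 4.3.** *Let $\eta,r$ be as in Lemma 4.2. For all large $m$, put $N=\lfloor r^{-m}\rfloor$. There is a protocol using $O(m^2)$ copies of $\rho$ and a finite shared random variable $W$, with outputs $X,Y\in\{\pm1\}^N$, such that:*

1. *The products $Z_i=X_iY_i$ satisfy $\mathbb EZ_i=\delta_m$ and $\mathbb EZ_iZ_j=\delta_m^2$ for $i\ne j$, where $\delta_m=\Omega(m^{-3}r^{m(1-\eta/2)})$.*
2. *Every output pair has positive probability.*
3. *Given any value of $W$, every output pair has probability at most $(N+1)^44^{-N}$.*

*Proof.* Let $(a^\circ,b^\circ)$ be the random pair of Lemma 4.2, and let $g=\mathbb E\langle a^\circ\otimes b^\circ\rangle$. Call the tensor power on which it acts a block. Take $m$ groups of $K=\lceil3m/g^2\rceil$ blocks each.

Independently in each group, apply a sample of $(a^\circ,b^\circ)$ to a uniformly chosen block. Form the tensor product over the groups. Multiply Alice's operator by $\omega$ and Bob's by $\bar\omega$, where $\omega$ is an independent uniform fourth root of unity. The resulting random contractions $a,b$ satisfy
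$$\mathbb Ea^\dagger a\le r^mI,\qquad\mathbb Eb^\dagger b\le r^mI.$$

The operator $G=\mathbb E[a\otimes b]$ is a tensor product over the groups. Each factor averages $K$ contractions of mean $g$ that act on independent blocks. Hence
$$\langle G\rangle=g^m,\qquad g^{2m}\le\langle G^\dagger G\rangle\le(g^2+1/K)^m\le1.4\,g^{2m}.\tag{4.1}$$

Alice and Bob use shared randomness to draw $N$ independent samples $(a_i,b_i)$ of this pair. Call the draw *good* if
$$\sum_ia_i^\dagger a_i\le m^3I\quad\text{and}\quad\sum_ib_i^\dagger b_i\le m^3I.$$
The local dimensions are $e^{O(m^2)}$. By the matrix Chernoff bound, the draw is bad with probability at most $e^{-m^3}$ for large $m$. On a bad draw the parties output independent uniform strings.

For a good draw, put $c=10/11$, $\kappa=(10m^3)^{-1/2}$ and $V_x=I+\kappa\sum_ix_ia_i$. Alice measures
$$\begin{aligned}M_x&=c\,2^{-N}\Big(V_x^\dagger V_x+\tfrac1{10}I-\kappa^2\sum_ia_i^\dagger a_i\Big)\\&=2^{-N}\Big(I+c\kappa\sum_ix_i(a_i+a_i^\dagger)+c\kappa^2\sum_{i\ne j}x_ix_ja_i^\dagger a_j\Big).\end{aligned}$$
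The first line shows that $M_x\ge0$. The second shows that $\sum_xM_x=I$ and $M_x\le(N+1)^22^{-N}I$. Bob does the same with the $b_i$. This gives property 3.

Given a good draw, the means of $Z_i$ and of $Z_iZ_j$, for $i\neq j$, are
$$c^2\kappa^2\big\langle(a_i+a_i^\dagger)\otimes(b_i+b_i^\dagger)\big\rangle\quad\text{and}\quad c^2\kappa^4\big\langle(a_i^\dagger a_j+a_j^\dagger a_i)\otimes(b_i^\dagger b_j+b_j^\dagger b_i)\big\rangle.$$
Both expressions have modulus at most $4$ for every draw. We may therefore average them over all draws, at an error of $O(e^{-m^3})$.

Since $\mathbb E\omega^2=0$, the terms $a_i\otimes b_i^\dagger$ and $a_i^\dagger a_j\otimes b_j^\dagger b_i$, and their adjoints, average to zero. By independence, $a_i^\dagger a_j\otimes b_i^\dagger b_j=(a_i\otimes b_i)^\dagger(a_j\otimes b_j)$ averages to $G^\dagger G$. So the two moments are
$$\mu_1=2c^2\kappa^2g^m+O(e^{-m^3}),\qquad\mu_2=2c^2\kappa^4\langle G^\dagger G\rangle+O(e^{-m^3}).$$
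By symmetry they do not depend on the indices. Since $2c^2=200/121$, (4.1) shows that for large $m$,
$$\pi:=\frac{\mu_2}{\mu_1^2}=(1+o(1))\frac{\langle G^\dagger G\rangle}{2c^2g^{2m}}\in\Big(\frac12,1\Big).$$

Finally, the parties toss a shared coin. With probability $\pi$ they run the procedure above, and otherwise they output independent uniform strings. This gives property 2 and preserves property 3. The moments become $\delta_m=\pi\mu_1$ and $\pi\mu_2=\delta_m^2$. Property 1 follows from $g\ge r^{1-\eta/2}$. ∎

### 4.3 From two moments to independent samples

It remains to make the output pairs independent and to pay for the shared randomness.

**Theorem 4.4.** *For every seed, $\mathsf C_\rho(P_\delta)\le2\delta/\ln2$. If $0<\eta<\theta(\rho)$, then as $\delta\to0$,*
$$\mathsf C_\rho(P_\delta)\le\delta^{2/(2-\eta)}\big(\ln(1/\delta)\big)^{O(1)}.$$

*Proof.* For the first claim, let $W$ be a uniform sign, and let $X,Y$ be conditionally independent signs with mean $\sqrt\delta\,W$. Then $(X,Y)\sim P_\delta$ and
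$$I(XY:W)\le I(X:W)+I(Y:W)\le2\delta.$$
Wyner's theorem applies.

For the second claim, fix a large $m$ and run the protocol of Lemma 4.3 independently $M$ times. This produces strings of length $n=MN$. By properties 1 and 2, the Hamming distance between the outputs of one run has support $\{0,\dots,N\}$, with the same mean and variance as under $P_{\delta_m}^{\otimes N}$. By the local limit theorem, the law of the total Hamming distance is within $o(1)$ of its law under $P_{\delta_m}^{\otimes n}$ as $M\to\infty$.

Both parties now apply the same random permutation of the $n$ coordinates and the same random sign flips. These operations act transitively on the pairs of strings at each Hamming distance. Since $P_{\delta_m}^{\otimes n}$ is uniform on each such set, the resulting distribution $Q$ is within $o(1)$ of it.

We reduce the shared randomness by sampling, as in soft covering [Wyn75, Cuf13]. Write $Q=\mathbb E_wQ_w$, where $w$ comprises all the shared randomness used so far. Property 3 gives $Q_w\le\Gamma4^{-n}$ pointwise, with $\Gamma=(N+1)^{4M}$. For independent samples $w_1,\dots,w_L$, a variance bound and Cauchy–Schwarz give
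$$\mathbb E\sum_{x,y}\Big|\frac1L\sum_{l}Q_{w_l}(x,y)-Q(x,y)\Big|\le\sum_{x,y}\sqrt{\frac{\Gamma4^{-n}Q(x,y)}L}\le\sqrt{\frac\Gamma L}.$$
Let $L$ be the least power of two that is at least $M\Gamma$, and fix a list satisfying this bound. Choosing an entry of the list takes $4M\log_2(N+1)+O(\log M)$ shared bits and adds $o(1)$ error. The protocol uses $O(Mm^2)$ copies of $\rho$. Lengths not divisible by $N$ are handled by discarding outputs. Therefore
$$\mathsf C_\rho(P_{\delta_m})=O(m^2/N)=O(m^2r^m).$$

By property 1, $\delta_m\ge c_0m^{-3}r^{m(1-\eta/2)}$ for some $c_0>0$. Given a small $\delta$, take the largest $m$ for which this lower bound is at least $\delta$. Then $m=O(\ln(1/\delta))$ and $r^{m(1-\eta/2)}=O(m^3\delta)$. Alice converts $P_{\delta_m}$ to $P_\delta$ by flipping her bits independently, and the claim follows. ∎

*Proof of Theorem 1.1.* Lemma 2.2 reduces the theorem to $P_\delta$. Corollary 3.2 gives the lower bound. If $\theta=0$, the first part of Theorem 4.4 gives the upper bound. Otherwise, use the second part and let $\eta\uparrow\theta$. ∎

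## 5 The exponents of specific seeds

### 5.1 The extreme values

Beigi's maximal correlation $\mu\le1$ [Bei13] is the least constant such that $|\langle a\otimes b\rangle|\le\mu\|a\|_1\|b\|_0$ for all $a,b$ of mean zero. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\rho_A$.

**Proposition 5.1.**

1. *Suppose the partial transpose $\rho^{T_B}$ has nonnegative expectation on every vector of Schmidt rank at most two. Then $\gamma(\rho)=1$. This includes every undistillable state.*
2. *If $s\in[0,1]$ and $\mu^2\chi^{1-s}\le1$, then $\theta(\rho)\le s$. In particular, $\gamma(\rho)=1$ if either marginal is maximally mixed, and $\gamma(\rho)<2$ if $\mu<1$.*
3. *A pure state has $\gamma=1$ if its nonzero Schmidt coefficients are all equal, and $\gamma=2$ otherwise.*

*Proof.* (1) Let $w=a\otimes I-I\otimes\bar b$, where the bar denotes entrywise conjugation. Every vector $w^\dagger|jl\rangle$ has Schmidt rank at most two. Summing over $j,l$ gives
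$$0\le\operatorname{tr}(\rho^{T_B}w^\dagger w)=\langle a^\dagger a\rangle+\langle b^\dagger b\rangle-2\operatorname{Re}\langle a\otimes b\rangle.$$
Optimizing over complex multiples of $a$ gives (1.1).

(2) We have $\|a\|_1^2\le\chi^{1-s}\|a\|_s^2$, so the inequality defining $\mathcal R(\rho)$ holds at $(s,0)$ for operators of mean zero. In general, write $a=\langle a\rangle I+a'$ and $b=\langle b\rangle I+b'$. Then $\|a\|_s^2=|\langle a\rangle|^2+\|a'\|_s^2$, and similarly for $b$. Hence
$$|\langle a\otimes b\rangle|\le|\langle a\rangle||\langle b\rangle|+\|a'\|_s\|b'\|_0\le\|a\|_s\|b\|_0.$$
The same argument applies with the parties exchanged.

(3) The first case follows from (2). Otherwise there are squared Schmidt coefficients $\lambda_j>\lambda_k>0$. Take $a=b=|j\rangle\langle k|$ in the Schmidt bases. The defining inequality becomes $\lambda_j\lambda_k\le\lambda_j^{s+t}\lambda_k^{2-s-t}$, which forces $s+t\ge1$. ∎

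This shows how much is lost by purifying the seed. Suppose $1<\gamma(\rho)<2$. Every purification of $\rho$, however it is divided between the parties, still violates (1.1). By part 3 it has exponent $2$. Replacing each copy of $\rho$ by a fixed purification therefore underestimates the cost by a power of $\delta$.

### 5.2 Noisy two-qubit seeds

**Proposition 5.2.** *Let $\rho$ be a two-qubit state whose only nonzero off-diagonal entries are $z=\langle11|\rho|00\rangle$ and its conjugate. Let its marginals be $\operatorname{diag}(\lambda_0,\lambda_1)$ and $\operatorname{diag}(\lambda_0',\lambda_1')$, with $\lambda_0>\lambda_1$ and $\lambda_0'>\lambda_1'$. Put*
$$\alpha=\ln\frac{\lambda_0}{\lambda_1},\qquad\beta=\ln\frac{\lambda'_0}{\lambda'_1},\qquad h=\ln\frac{|z|^2}{\lambda_1\lambda_1'}.$$
*Then*
$$\mathcal R(\rho)=\{(s,t)\in[0,1]^2:h\le s\alpha+t\beta\le\alpha+\beta-h\},\qquad\theta(\rho)=\frac{\max(h,0)}{\max(\alpha,\beta)}.$$

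*Proof.* The matrix (2.1) is block diagonal. The block indexed by diagonal matrix units does not depend on $s,t$, so its norm is at most $1$ by (1.2). The other two blocks are scalars, coming from $e_{01}\otimes e_{01}$ and $e_{10}\otimes e_{10}$. They give the two stated inequalities. Since $(1,0)$ and $(0,1)$ lie in the region, $h\le\min(\alpha,\beta)$. Minimizing $s+t$ now gives the formula. ∎

In the following examples, $|\psi\rangle=(3|00\rangle+|11\rangle)/\sqrt{10}$.

**Example 1 (every exponent occurs).** Dephase $|\psi\rangle$ so that its off-diagonal entries are multiplied by $v\in(0,1]$. Then $\theta=\max\{0,\log_3(3v)\}$. As $v$ increases from $1/3$ to $1$, the exponent $\gamma$ takes every value in $[1,2]$. For $v\le1/3$ the state is still entangled, but its cost has the classical order $\Theta(\delta)$.

**Example 2 (a noisy state beats an EPR pair).** The full-rank state $0.9|\psi\rangle\langle\psi|+0.1\,I/4$ has $z=0.27$ and $\lambda_1=\lambda_1'=0.14$. Hence
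$$\theta=\frac{2\ln(27/14)}{\ln(43/7)}\approx0.724,\qquad\gamma\approx1.567.$$
Each copy, with its shared bit, yields $\delta^{-\gamma+o(1)}$ samples of $P_\delta$. A perfect EPR pair with a shared bit yields only $\Theta(\delta^{-1})$.

**Example 3 (two seeds are better together).** Let $\rho$ be obtained from $|\psi\rangle$ by amplitude damping of Bob's qubit with decay probability $1/2$. Let $\rho'$ be obtained by damping Alice's qubit instead. For $\rho$ we have $\alpha=h=\ln9$ and $\beta=\ln19$. So
$$\theta(\rho)=\theta(\rho')=\frac{\ln9}{\ln19},\qquad\gamma(\rho)=\gamma(\rho')\approx1.595.$$
By Lemma 2.1, a point of $\mathcal R(\rho\otimes\rho')$ satisfies both $s\alpha+t\beta\ge h$ and $s\beta+t\alpha\ge h$. The minimum of $s+t$ is attained at $s=t=h/(\alpha+\beta)$. Hence
$$\theta(\rho\otimes\rho')=\frac{2\ln9}{\ln171},\qquad\gamma(\rho\otimes\rho')\approx1.746.$$
A supply containing both kinds of pairs is therefore polynomially more productive than a supply of either kind alone.
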